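# A Sharp Threshold and Resolvent Complexity Bounds for Generalized Equations under a Co-Hypomonotonicity-Type Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tran-Dinh and Nguyen-Trung solve $0\in Gx+Tx$ for $L$-Lipschitz $G$ under a new condition on $G+T$ with parameters $\rho_n\ge\rho_c>0$. They do not assume that $T$ is monotone, and they need $L\rho_n$ to be below a small constant. We show that, in this setting, the residual can be reduced at a uniform rate if and only if $4L^2\rho_n(\rho_n-\rho_c)<1$. Inside this region, a single-loop method attains an $O(1/N)$ residual with $N$ resolvent calls. For finite sums satisfying the averaged assumptions, a variant uses $O(n\log(2n)+\sqrt n/\epsilon)$ expected component evaluations. Outside the region, no randomized method has a uniform rate, even in the plane with $G$ known. We determine the dimension-free minimax residual asymptotically within a factor of two. When $G$ is affine and known, we find its exact asymptotic constant.

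## 1. Introduction.

We study the limits of algorithms for the generalized equation

$$\text{find } x^\star\in\mathbb R^p \text{ with } 0\in\Phi x^\star,\qquad \Phi:=G+T. \tag{GE}$$

Here $G$ is single-valued, $T$ may be multivalued and nonmonotone, and a solution is assumed to exist. Accuracy is measured by $\operatorname{res}(x):=\operatorname{dist}(0,\Phi x)$, which is $+\infty$ if $\Phi x$ is empty.

**1.1. Problem class and assumptions.** Fix $L>0$ and $\rho_n\ge\rho_c>0$.

**Assumption 1.** $G$ is $L$-Lipschitz continuous.

**Assumption 2.** For all $(x,w),(x',w')\in\operatorname{gra}\Phi$,
$$\langle w-w',x-x'\rangle+\rho_n\|w-w'\|^2\ \ge\ \rho_c\|Gx-Gx'\|^2. \tag{1}$$

Our variance-reduced result uses a stronger version.

**Assumption 3.** $G=\frac1n\sum_{i=1}^nG_i$. The quantity $V(x,x'):=\frac1n\sum_i\|G_ix-G_ix'\|^2$ is at most $\bar L^2\|x-x'\|^2$, and (1) holds with right-hand side $\rho_cV(x,x')$.

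This is the setting of "Class 2" in Tran-Dinh and Nguyen-Trung [1]. Their hypotheses imply Assumptions 1 and 2 by Jensen's inequality, and imply Assumption 3 for finite sums. Conversely, Assumptions 1 and 2 give a member of their class with a noiseless oracle.

The results involve two numbers:
$$\bar\rho:=\tfrac12\Big(\rho_c+\sqrt{\rho_c^2+L^{-2}}\Big),\qquad \Lambda:=\bar\rho-\rho_n .$$
Since $4L^2\bar\rho(\bar\rho-\rho_c)=1$, we have
$$\Lambda>0\iff 4L^2\rho_n(\rho_n-\rho_c)<1. \tag{2}$$

**1.2. Motivation and challenges.** The method VAPEG of [1, Theorem 3] has an $O(1/k^2)$ squared residual when $L\rho_n<\hat\mu$. The constant $\hat\mu$ does not depend on $\rho_c$, and is about $0.012$ for the parameters worked out there. The authors remark that this range is not tight.

Refining their constants would not identify the true range. Their analysis uses $\rho_c$ to control variance, whereas (2) says that $\rho_c$ also permits arbitrarily large $L\rho_n$. Our method exploits this with stepsizes that can be far above $1/L$.

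For lower bounds, the difficulty is that (1) couples $G$ and $T$. A hard instance must also resist resolvent calls at every stepsize.

**1.3. Goal and approach.** We ask: *for which $(L,\rho_n,\rho_c)$ does any method have a uniform convergence rate, and how many resolvent calls does the best method need?*

Our method mixes the usual extragradient evaluation with a stored value of $G$. Lipschitz continuity controls the error of the first, and (1) controls the error of the second. For lower bounds, we hide a co-coercive map inside $T$ so that each resolvent call reveals only one of its values. The optimality conditions for the method's parameters produce the extremal instance.

**1.4. Contributions.** Under Assumptions 1 and 2, we prove the following. The upper bounds require the resolvent to exist at the stepsizes used.

- **(a)** If $\Lambda>0$, a single-loop method has an $O(1/N)$ residual (Theorem 1). Under Assumption 3, the best finite-sum complexity order in [1] extends to this whole region (Theorem 2).
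- **(b)** If $\Lambda\le0$, no fixed number of calls guarantees any improvement on the initial residual, even for $p=2$ (Theorem 3).
- **(c)** If $\Lambda>0$ and a solution lies within distance $R$, the dimension-free minimax residual is between $R/(2\Lambda(N+1))$ and $(1+o(1))R/(\Lambda N)$. For known affine $G$, it is $(1+o(1))R/(\Lambda_{\rm a}N)$, with $\Lambda_{\rm a}$ defined in (6) (Theorem 4).

The lower bounds use the freedom to choose a nonmonotone $T$, and we do not claim them for monotone $T$. The exact constant for nonlinear $G$ remains open. We do not extend the little-$o$ rates or the convergence of iterates proved in [1].

**1.5. Related work and comparison.**

| Work | Structure | Range | Residual after $N$ resolvent calls |
|---|---|---|---|
| [1], Class 2 | $\rho_c>0$ | $L\rho_n<\hat\mu$ | $O(1/N)$ |
| [5] | $\rho_c=0$, $T$ maximally monotone | $L\rho_n<1/2$ | $O(1/N)$ |
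| [7] | $\rho_c=0$, $T$ maximally monotone | $L\rho_n<1$ | $\widetilde O(1/N)$ |
| **This paper** | $\rho_c>0$ | $4L^2\rho_n(\rho_n-\rho_c)<1$ | $\Theta(1/N)$ |
| **This paper** | $\rho_c>0$ | $4L^2\rho_n(\rho_n-\rho_c)\ge1$ | no uniform rate |

**(a) Anchored methods.** Anchoring goes back to Halpern [2], and Yoon and Ryu [3] combined it with extragradient steps. Our scheme extends the fast extragradient method of Lee and Kim [4] and its composite form [5, 6]. The first two terms of our Lyapunov function come from those analyses. The second anchor and its Lyapunov term are the additions here. Alacaoglu, Kim, and Wright [7] reach $L\rho_n<1$ for monotone $T$. Their range and (2) do not contain one another.

**(b) Lower bounds.** Park and Ryu [8] proved the exact deterministic lower bound for nonexpansive fixed-point problems. Lemma 4 combines their signed cyclic shift with the random-rotation technique of [9, 10]. Our contribution is the embedding of that problem into the class (1), with the best possible constant for affine $G$.

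**(c) Variance reduction.** Theorem 2 uses the loopless SARAH estimator [11, 12]. The idea of absorbing its variance through $\rho_c$ is from [1]. For monotone finite sums, [13] gives $\widetilde O(n+\sqrt n/\epsilon)$, and Zhou [14] removes the logarithms. Those results do not cover the nonmonotone class considered here.

**1.6. Paper organization.** Section 2 defines the oracle model and a family of examples. Sections 3 and 4 state the upper and lower bounds. Section 5 proves the theorems, and the appendices prove the technical lemmas.

## 2. Background, Oracle Model, and Examples.

**2.1. Notation and concepts.** We write $J_{\eta T}:=(I+\eta T)^{-1}$ and $\|w\|_H^2:=\langle w,Hw\rangle$. A map $C$ is $h$-co-coercive if
$$\langle C\zeta-C\zeta',\zeta-\zeta'\rangle\ge h\|C\zeta-C\zeta'\|^2$$
for all $\zeta,\zeta'$. For $h=0$, this is monotonicity.

**2.2. The oracle model.** An *instance* is a triple $(G,T,x^0)$ in any dimension such that:

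- Assumptions 1 and 2 hold;
- a solution lies within distance $R>0$ of $x^0$;
- $J_{\eta T}$ is single-valued and everywhere defined for every $\eta>0$.

The last requirement ensures that the lower bounds do not arise from ill-defined resolvents.

A *method* is a measurable, possibly randomized procedure that knows $L,\rho_n,\rho_c,R,x^0$ and the entire map $G$. It makes at most $N$ adaptive calls and outputs any point $\hat x$. Each call returns either $J_{\eta T}q$ or the set $Tq$, where the method chooses the type of call, $q$, and $\eta>0$. Define
$$\mathcal E_N:=\inf_{\text{methods}}\ \sup_{\text{instances}}\ \mathbb E[\operatorname{res}(\hat x)].$$
Let $\mathcal E_N^{\rm a}\le\mathcal E_N$ be the same quantity with $G$ restricted to affine maps.

**2.3. Examples satisfying Assumption 2.** Let $h\ge0$. Call $\mathbf a=(a_1,1)$ and $\mathbf b=(b_1,b_2)$ an *$h$-certificate* if $a_1\ge0>b_1$, $\|\mathbf b\|\le L$, and, for all $t\in\mathbb R$,
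$$\varphi(t):=\langle t\mathbf a-\mathbf b,\mathbf a\rangle-\rho_n\|t\mathbf a-\mathbf b\|^2-h(ta_1-b_1)^2+\rho_c\|\mathbf b\|^2\le0. \tag{3}$$
Given an $h$-co-coercive map $C:\mathbb R^D\to\mathbb R^D$, define operators on $\mathbb R^D\times\mathbb R^D$ by
$$\begin{aligned}G(x_1,x_2)&:=(b_1x_2,\ b_2x_2),\\ T(x_1,x_2)&:=\{(a_1v,v):\ b_1x_2+a_1v=C(x_1-a_1x_2)\}.\end{aligned} \tag{4}$$
Note that $G$ is linear and does not depend on $C$.

**Lemma 1.** *For any $h$-certificate, the operators (4) have the following properties.*

*(a) Assumptions 1 and 2 hold.*

*(b) Every $J_{\eta T}$ is single-valued and everywhere defined. Each oracle call can be answered with one evaluation of $C$.*

*(c) We have $\operatorname{res}(x)\ge\|C(x_1-a_1x_2)\|$. If $C\zeta^\star=0$, then $(\zeta^\star,0)$ solves (GE).*

*Proof.* Put $\zeta:=x_1-a_1x_2$. A point of $\operatorname{gra}\Phi$ has the form
$$x=(\zeta,0)+(a_1x_2,x_2),\qquad w=(b_1x_2+a_1v,\ b_2x_2+v),\qquad w_1=C\zeta .$$
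This gives (c).

Assumption 1 follows from $\|\mathbf b\|\le L$. For two graph points, co-coercivity gives $\langle\Delta w_1,\Delta\zeta\rangle\ge h\|\Delta w_1\|^2$. Thus the left side of (1) minus its right side is at least the sum, over the coordinate pairs $(y,\nu)$ of $(\Delta x_2,\Delta v)$, of
$$y\langle y\mathbf b+\nu\mathbf a,\mathbf a\rangle+\rho_n\|y\mathbf b+\nu\mathbf a\|^2+h(yb_1+\nu a_1)^2-\rho_c\|\mathbf b\|^2y^2.$$
For $y\neq0$, this equals $-y^2\varphi(-\nu/y)\ge0$. Continuity covers $y=0$, which proves (a).

Finally, $q\in x+\eta Tx$ is equivalent to
$$x=q-\eta(a_1v,v),\qquad (a_1-\eta b_1)v=C(q_1-a_1q_2)-b_1q_2.$$
Since $a_1-\eta b_1>0$, there is exactly one solution. The same value of $C$ determines $Tq$, which proves (b). ∎

## 3. An Anchored Extragradient Method for the Whole Region.

**3.1. The proposed algorithm.** Choose $\eta>0$, $\rho\in(0,\rho_c)$, $r>\rho$, a symmetric matrix $H\succ0$, and two anchors $x^0,g^0\in\mathbb R^p$. Set
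$$\gamma:=\frac{\rho_c-\rho}2,\qquad s:=\frac\rho\gamma,\qquad \theta_k:=\frac k{k+1},\qquad \nu_k:=\theta_k\frac{k+s+1}{k+s}\in[0,1).$$
Starting from $v^0:=0$, and writing $w^k:=Gx^k+v^k$, iterate
$$\begin{aligned}
y^k&:=x^0+\theta_k(x^k-x^0-2Hw^k),\\
\bar g^k&:=g^0+\nu_k(Gx^k-g^0),\\
q^k&:=y^k+\eta\theta_kw^k-\eta\big[(1-\tfrac\rho r)Gy^k+\tfrac\rho r\bar g^k\big],\\
x^{k+1}&\in J_{\eta T}q^k,\qquad v^{k+1}:=(q^k-x^{k+1})/\eta .
\end{aligned} \tag{A}$$

We have $w^k\in\Phi x^k$ for $k\ge1$. The value of $w^0$ is irrelevant because $\theta_0=0$. Each iteration uses one resolvent and two evaluations of $G$.

When $\Lambda>0$, the basic parameter choice is
$$r\in(\rho_n,\bar\rho),\qquad \eta:=2r,\qquad \rho:=r\rho_c/\bar\rho,\qquad H:=(r-\rho_n)I. \tag{5}$$
With this $\eta$ and $H$, replacing the bracket in (A) by $Gy^k$ recovers the composite fast extragradient method [5].

**3.2. Main result 1: Convergence rate.**

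**Theorem 1.** *Let Assumptions 1 and 2 hold with $\Lambda>0$. Run (A) with (5), $r=(\rho_n+\bar\rho)/2$, and $g^0=Gx^0$. Suppose that $J_{\eta T}$ has nonempty values for this $\eta$. Then, for every solution $x^\star$ and every $k\ge1$,*
$$\|Gx^k+v^k\|\le\frac{3(1+L\rho_c)\|x^0-x^\star\|}{\Lambda k}.$$
*Moreover, $\limsup_{N\to\infty}N\mathcal E_N\le R/\Lambda$.*

In particular, there is no restriction on $L\rho_n$ when $\rho_c=\rho_n$.

**3.3. Main result 2: Oracle complexity for finite sums.** Take the parameters of Theorem 1, except that $H:=(\Lambda/4)I$. Let $G_{\mathcal B}$ denote the average over a batch of $B$ independent uniform indices. Maintain an estimate $\tilde g^k$ of $Gx^k$, starting from $\tilde g^0=Gx^0$, and modify (A) as follows.

1. Replace $Gx^k$ by $\tilde g^k$, including inside $w^k$. Denote the resulting extrapolated point by $\tilde y^k$.
2. Replace $Gy^k$ by $\tilde g^k+G_{\mathcal B}\tilde y^k-G_{\mathcal B}x^k$, using a fresh batch.
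3. After computing $x^{k+1}$, set $\tilde g^{k+1}:=Gx^{k+1}$ with probability $p_{k+1}:=\min\{1,n^{-1/2}+2/(k+2)\}$. Otherwise, draw a fresh batch and set $\tilde g^{k+1}:=\tilde g^k+G_{\mathcal B}x^{k+1}-G_{\mathcal B}x^k$.

**Theorem 2.** *Let Assumptions 1 and 3 hold with $\Lambda>0$. Suppose that $\|x^0-x^\star\|\le R$ and that a fixed selection of $J_{\eta T}$ is available everywhere. For a suitable $B=O(\sqrt n)$, this variant satisfies*
$$\mathbb E\|Gx^N+v^N\|^2=O(R^2/N^2).$$
*It makes this quantity at most $\epsilon^2$ with $O(n\log(2n)+\sqrt n\,R/\epsilon)$ expected component evaluations. The constants depend only on $L,\bar L,\rho_n,\rho_c$.*

## 4. Lower Bounds and the Exact Constant for Affine Operators.

**4.1. Main result 3: The region cannot be enlarged.**

**Theorem 3.** *Suppose that $4L^2\rho_n(\rho_n-\rho_c)\ge1$. For every $N$, every $\delta\in(0,1)$, and every method, there is an instance in $\mathbb R^2$ with linear $G$ such that*
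$$\operatorname{res}(x^0)=LR/2,\qquad \mathbb P\big(\operatorname{res}(\hat x)\ge\operatorname{res}(x^0)\big)\ge1-\delta.$$
*With no restriction on the initial residual, $\mathcal E_N=\mathcal E^{\rm a}_N=+\infty$.*

The bounds in [1] depend on both the initial distance and the initial residual. The first statement keeps both bounded, so it rules out every such bound outside (2), including on the boundary.

**4.2. Main result 4: Resolvent complexity inside the region.** For $\Lambda>0$, put $\psi(\eta,r):=\eta-\rho_n-\eta^2/(4r)$ and define
$$\Lambda_{\rm a}:=\max\big\{\psi(\eta,r):\ \eta>0,\ r\ge\rho_n,\ \ r\psi(\eta,r)\ge L^2\eta^2(r-\rho_c)(r-\rho_n)\big\}. \tag{6}$$

**Theorem 4.** *Suppose that $\Lambda>0$. Then $\Lambda\le\Lambda_{\rm a}\le2\Lambda$, and the following statements hold.*

*(a) For every $N\ge1$,*
$$\mathcal E_N\ \ge\ \mathcal E_N^{\rm a}\ \ge\ \frac R{\Lambda_{\rm a}(N+1)}.$$

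*(b) For known affine $G$, this bound is asymptotically exact:*
$$\lim_{N\to\infty}N\mathcal E_N^{\rm a}=\frac R{\Lambda_{\rm a}}.$$

Thus the factor $1/\Lambda$ in Theorem 1 is necessary as the boundary is approached. The hard instances and their dimension depend on $N$, so (a) is consistent with the little-$o$ rate that [1] proves for each fixed instance. The method behind (b) uses a singular value decomposition of the matrix of $G$.

## 5. The Detailed Proofs of Theorems 1–4.

### 5.1. Key technical lemmas.

To cover Theorem 2, we allow $q^k$ in the last line of (A) to be replaced by $q^k+\eta\xi^k$, in the definitions of both $x^{k+1}$ and $v^{k+1}$. Define
$$a^k:=y^k-x^{k+1},\qquad d^k:=w^{k+1}-\theta_kw^k,$$
$$Q_k:=\langle d^k,a^k\rangle-\rho_n\|d^k\|^2-\|d^k\|_H^2+r\|a^k/\eta-d^k+\xi^k\|^2-(r-\rho)\|Gy^k-Gx^{k+1}\|^2.$$
The Lyapunov function is
$$\mathcal P_k:=k^2\|w^k\|_H^2+k\langle w^k,x^k-x^0+\rho_nw^k\rangle-(\rho+\gamma)\frac{sk}{k+s}\|Gx^k-g^0\|^2,$$
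so $\mathcal P_0=0$. Also put $R_H:=\|x^0-x^\star\|_{H^{-1}}$ and $E:=s\rho_c\|g^0-Gx^\star\|^2$.

**Lemma 2.** *Under Assumption 2, for all $k\ge0$,*
$$\mathcal P_{k+1}\le\mathcal P_k-(k+1)^2Q_k-\gamma k(k+1)\|Gx^{k+1}-Gx^k\|^2, \tag{7}$$
$$\mathcal P_k\ge k^2\|w^k\|_H^2-kR_H\|w^k\|_H+\gamma k\|Gx^k-Gx^\star\|^2-E. \tag{8}$$
*Under Assumption 3, the last squared norm in (7) can be replaced by $V(x^{k+1},x^k)$.*

By (8), we always have $\mathcal P_k\ge-R_H^2/4-E$. Whenever $\mathcal P_k\le0$, it also gives
$$k\|w^k\|_H\le R_H+\sqrt E,\qquad \gamma k\|Gx^k-Gx^\star\|^2\le R_H^2/4+E. \tag{9}$$

Next, consider the quadratic form in two real variables
$$\mathcal Q_{\rho,\ell,h}(a,d):=ad-(\rho_n+h)d^2+r(a/\eta-d)^2-(r-\rho)\ell^2a^2.$$

**Lemma 3.** *Let $\Lambda>0$.*

*(a) The maximum in (6) is attained, and $\Lambda\le\Lambda_{\rm a}\le2\Lambda$.*

*(b) For each $h\in(0,\Lambda_{\rm a})$, there are $\eta>0$ and $r>\rho_n$ such that $\mathcal Q_{\rho_c,0,h}$ and $\mathcal Q_{\rho_c,L,0}$ are positive definite.*

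*(c) A $\Lambda_{\rm a}$-certificate exists.*

**Lemma 4.** *Let $h,R>0$, $N\ge1$, and $\delta\in(0,1)$. For sufficiently large $D$, there is a random $h$-co-coercive map $C$ on $\mathbb R^D$, always having a zero of norm at most $R$, with the following property. For any randomized procedure that evaluates $C$ at most $N$ times and outputs $\zeta$,*
$$\mathbb P\left(\|C\zeta\|\ge\frac{1-\delta}{1+\delta}\cdot\frac R{h(N+1)}\right)\ge1-\delta.$$

### 5.2. The proof of Theorem 1.

**Step 1 (Descent).** Take any $r$ allowed by (5), and let $\xi^k=0$. Since $\eta=2r$ and $\rho_nI+H=rI$, all terms involving $d^k$ cancel in $Q_k$. Also, $4L^2r(r-\rho)=(r/\bar\rho)^2$. Hence
$$Q_k\ge\Big[\frac1{4r}-(r-\rho)L^2\Big]\|a^k\|^2=\frac{1-(r/\bar\rho)^2}{4r}\|a^k\|^2\ge0. \tag{10}$$
By (7), $\mathcal P_k\le0$. With $h:=r-\rho_n$, inequality (9) becomes
$$hk\|w^k\|\le\|x^0-x^\star\|+\sqrt{hs\rho_c}\,\|g^0-Gx^\star\|. \tag{11}$$

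**Step 2 (The explicit bound).** We have $s=2r/(\bar\rho-r)$. For the midpoint choice of $r$, this gives $h=\Lambda/2$ and $hs=2r\le2\rho_c+1/L$. Therefore
$$L\sqrt{hs\rho_c}\le\sqrt{2(L\rho_c)^2+L\rho_c}\le\tfrac12(1+3L\rho_c).$$
Substituting this and $\|g^0-Gx^\star\|\le L\|x^0-x^\star\|$ into (11) proves the first claim.

**Step 3 (One restart).** Run the method of Step 2 for $N_1:=\lceil\sqrt N\rceil$ iterations. By (9), its last point $\check x$ satisfies
$$\|G\check x-Gx^\star\|=O(RN^{-1/4}) \tag{12}$$
uniformly over instances.

Now fix any $r\in(\rho_n,\bar\rho)$, and restart with anchors $x^0$ and $g^0=G\check x$ for $N-N_1$ iterations. Then (11) gives $\limsup N\mathcal E_N\le R/(r-\rho_n)$. Let $r\uparrow\bar\rho$. ∎

### 5.3. The proof of Theorem 2.

The positive constants $c,C_1,C_2,C_3$ below depend only on $L,\bar L,\rho_n,\rho_c$. All expectations are finite because each iteration has finitely many outcomes.

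**Step 1 (Estimation errors).** Define $w^k,y^k,q^k$ from the actual pair $(x^k,v^k)$ by the exact formulas. The computed resolvent argument is then $q^k+\eta\xi^k$ for some $\xi^k$. Set
$$e^k:=\tilde g^k-Gx^k,\qquad A_k:=\mathbb E\|e^k\|^2,\qquad S_k:=\mathbb E\big[\|a^k\|^2+V(x^{k+1},x^k)\big].$$
Since $\tilde y^k=y^k-2\theta_kHe^k$, the triangle inequality gives
$$\sqrt{V(\tilde y^k,x^k)}\le\sqrt{V(x^{k+1},x^k)}+\bar L\|a^k\|+\tfrac12\Lambda\bar L\|e^k\|.$$

The mean squared error in the estimate of $G\tilde y^k$ is at most $A_k+\mathbb E[V(\tilde y^k,x^k)]/B$. The vector $\xi^k$ is a linear combination, with bounded coefficients, of this error, $e^k$, and $G\tilde y^k-Gy^k$. Consequently,
$$\mathbb E\|\xi^k\|^2\le C_1(A_k+S_k/B).$$

**Step 2 (Descent in expectation).** Repeating the calculation in (10) with $H=(\Lambda/4)I$ gives
$$Q_k\ge\frac{1-(r/\bar\rho)^2}{4r}\|a^k\|^2+\frac\Lambda4\|d^k\|^2+2r\langle a^k/\eta-d^k,\xi^k\rangle .$$
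By Young's inequality,
$$Q_k\ge\frac{1-(r/\bar\rho)^2}{8r}\|a^k\|^2-C_2\|\xi^k\|^2.$$
Sum the finite-sum form of (7). For $k\ge1$, use $k(k+1)\ge(k+1)^2/2$. For $k=0$, use $V(x^1,x^0)\le\bar L^2\|a^0\|^2$. We obtain
$$\mathbb E\mathcal P_N\le\sum_{k<N}(k+1)^2\big[-cS_k+C_3(A_k+S_k/B)\big]. \tag{13}$$

**Step 3 (Absorbing the variance).** Independence of the fresh batch gives $A_{k+1}\le(1-p_{k+1})(A_k+S_k/B)$, with $A_0=0$. Also,
$$(k+2)^2(1-p_{k+1})\le(1-n^{-1/2})(k+1)^2.$$
Multiplying the recursion by $(k+2)^2$ and summing yields
$$\sum_{k<N}(k+1)^2A_k\le\frac{\sqrt n}B\sum_{k<N}(k+1)^2S_k.$$
For $B:=\lceil2C_3\sqrt n/c\rceil$, inequality (13) gives $\mathbb E\mathcal P_N\le0$. By (8) and Young's inequality,
$$N^2\,\mathbb E\|w^N\|_H^2\le R_H^2+2E=O(R^2).$$

**Step 4 (Cost).** The expected number of component evaluations is at most
$$n+\sum_{k=1}^N(np_k+4B)=O(n+n\log N+\sqrt nN).$$
Use $n\log N\le n\log\sqrt n+\sqrt nN$ and take $N=O(1+R/\epsilon)$. ∎

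### 5.4. The proof of Theorem 3.

**Step 1 (A certificate with $h=0$).** For $\mathbf a=(0,1)$ and $\mathbf b=(-L,0)$,
$$\varphi(t)=t-\rho_nt^2-L^2(\rho_n-\rho_c)\le\frac1{4\rho_n}-L^2(\rho_n-\rho_c)\le0.$$
Thus Lemma 1 applies to every nondecreasing function $C:\mathbb R\to\mathbb R$, however steep.

**Step 2 (Hiding the zero).** Fix $W>0$ and an integer $M\ge2^{N+1}/\delta$. Divide $[0,R/2]$ into $M$ equal intervals with interiors $I_1,\dots,I_M$. Let $C_j$ be the continuous function that equals $-W$ to the left of $I_j$, equals $W$ to its right, and is affine on $I_j$.

Fix the method's random seed, and follow all answer sequences with values in $\{-W,W\}$. These produce fewer than $2^{N+1}$ evaluation points and first coordinates of outputs. If $I_j$ contains none of them, the run on $C_j$ follows one of these sequences. Its output then has residual at least $W$ by Lemma 1(c).

Averaging over $j$ and the seed shows that some $j$ satisfies $\mathbb P(\operatorname{res}(\hat x)\ge W)\ge1-\delta$.

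**Step 3 (The starting point).** Take $W=LR/2$ and $x^0=(0,R/2)$. For every $j$, we have $C_j(0)=-W$, so $\operatorname{res}(x^0)=W$. The solution is within distance $R$ of $x^0$. This proves the first statement.

For the second, take $x^0=0$ and let $W\to\infty$. ∎

### 5.5. The proof of Theorem 4.

The bounds on $\Lambda_{\rm a}$ are Lemma 3(a).

**Step 1 (The lower bound).** Use (4) with the certificate from Lemma 3(c), the random map from Lemma 4 with $h=\Lambda_{\rm a}$, and $x^0=0$. By Lemma 1, any method can be simulated with $N$ evaluations of $C$. Its residual, averaged over $C$ and its own randomness, is therefore at least
$$\frac{(1-\delta)^2}{1+\delta}\cdot\frac R{\Lambda_{\rm a}(N+1)}.$$
Letting $\delta\downarrow0$ proves (a).

**Step 2 (A metric adapted to $G$).** Fix $h\in(0,\Lambda_{\rm a})$, and take $\eta,r$ from Lemma 3(b). By continuity, there are $\rho\in(0,\rho_c)$ and $\ell,h'>0$ such that $\mathcal Q_{\rho,\ell,h}$ and $\mathcal Q_{\rho,L,h'}$ are positive definite. These parameters do not depend on the instance.

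Write $Gx=\mathbf Gx+\mathbf g$. Let $P$ be the orthogonal projector onto the eigenspaces of $\mathbf G^\top\mathbf G$ with eigenvalues at most $\ell^2$, and let $P^\perp:=I-P$. Then
$$\ell^2\|P^\perp a\|^2\le\|\mathbf Ga\|^2\le\ell^2\|Pa\|^2+L^2\|P^\perp a\|^2. \tag{14}$$
Choose $H:=hP+h'P^\perp$. Use the upper bound in (14), and apply the two forms coordinatewise on the ranges of $P$ and $P^\perp$. This gives $Q_k\ge c\|a^k\|^2$, with $c>0$ independent of the instance. Hence (9) holds.

**Step 3 (Choosing the anchors).** Compute $\check x$ as in (12), using $N_1$ calls. Then run (A) with the parameters of Step 2 for $K:=N-N_1$ iterations, with anchors
$$\tilde x^0:=Px^0+P^\perp\check x,\qquad g^0:=G\check x .$$
All asymptotic estimates below are as $N\to\infty$ and are uniform over instances.

By (12) and (14), $\|P^\perp(\tilde x^0-x^\star)\|=o(1)$ and $E=o(1)$. Also, $\|P(\tilde x^0-x^\star)\|\le R$, so $R_H\le R/\sqrt h+o(1)$. From (9) and (14), for $K-N_1\le k\le K$,
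$$k\|Pw^k\|\le R/h+o(1),\qquad \|P^\perp(x^k-\tilde x^0)\|=o(1). \tag{15}$$

**Step 4 (The remaining component).** Sum (7) and use $\mathcal P_K\ge-R_H^2/4-E$. This gives
$$\sum_{k<K}\Big[(k+1)^2\|a^k\|^2+k(k+1)\|\mathbf G(x^{k+1}-x^k)\|^2\Big]=O(1).$$
For some $k\in[K-N_1,K)$, the summand is $O(1/N_1)=o(1)$. Since $y^k-x^k=a^k+x^{k+1}-x^k$, inequality (14) gives $(k+1)\|P^\perp(y^k-x^k)\|=o(1)$.

On the other hand, (A) gives
$$(k+1)(y^k-x^k)=\tilde x^0-x^k-2kHw^k.$$
Apply $P^\perp$ and use (15) to get $k\|P^\perp w^k\|=o(1)$. Thus $k\|w^k\|\le R/h+o(1)$.

Since $k/N\to1$, returning the iterate with the smallest $\|w^k\|$, $k\ge1$, shows that $\limsup N\mathcal E_N^{\rm a}\le R/h$. Let $h\uparrow\Lambda_{\rm a}$ and combine with (a). ∎

## Appendix A. The Proof of Lemma 2.

Put $u^k:=x^k-x^0+\rho_nw^k$, $z^k:=Gx^k-g^0$, and $c_k:=sk/(k+s)$. Let $\Delta$ denote the increment from $k$ to $k+1$.

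The last two lines of (A) give
$$a^k/\eta-d^k+\xi^k=(1-\tfrac\rho r)(Gy^k-Gx^{k+1})-\tfrac\rho r(z^{k+1}-\nu_kz^k).$$
By convexity of the squared norm,
$$-\langle d^k,a^k\rangle+\rho_n\|d^k\|^2+\|d^k\|_H^2\le-Q_k+\rho\|z^{k+1}-\nu_kz^k\|^2. \tag{16}$$

The first line of (A) gives $-a^k=u^{k+1}-\theta_ku^k-\rho_nd^k+2\theta_kHw^k$. Hence the left side of (16) equals
$$\langle d^k,u^{k+1}-\theta_ku^k\rangle+\|w^{k+1}\|_H^2-\theta_k^2\|w^k\|_H^2.$$

Direct expansion gives two identities:
$$(k+1)^2\langle d^k,u^{k+1}-\theta_ku^k\rangle=(k+1)\langle w^{k+1},u^{k+1}\rangle-k\langle w^k,u^k\rangle+k(k+1)\langle\Delta w,\Delta u\rangle,$$
$$(k+1)^2\frac{k+s}{k+s+1}\|z^{k+1}-\nu_kz^k\|^2=c_{k+1}\|z^{k+1}\|^2-c_k\|z^k\|^2+k(k+1)\|\Delta z\|^2.$$
Moreover, $\rho=(\rho+\gamma)\frac s{s+1}\le(\rho+\gamma)\frac{k+s}{k+s+1}$. Multiplying (16) by $(k+1)^2$ therefore yields
$$\mathcal P_{k+1}-\mathcal P_k\le-(k+1)^2Q_k-k(k+1)\big[\langle\Delta w,\Delta u\rangle-(\rho+\gamma)\|\Delta z\|^2\big].$$

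For $k=0$, the bracket has coefficient zero. For $k\ge1$, condition (1) and $\rho_c=\rho+2\gamma$ bound it below by $\gamma\|\Delta z\|^2$. Under Assumption 3, the lower bound is $\gamma V(x^{k+1},x^k)$, by Jensen's inequality. This proves both forms of (7).

For (8), the case $k=0$ is immediate. For $k\ge1$, apply (1) to $(x^k,w^k)$ and $(x^\star,0)$:
$$\langle w^k,u^k\rangle\ge\rho_c\|Gx^k-Gx^\star\|^2-R_H\|w^k\|_H.$$
The Cauchy–Schwarz inequality gives
$$c_k\|z^k\|^2\le k\|Gx^k-Gx^\star\|^2+s\|g^0-Gx^\star\|^2.$$
Substitute both bounds into $\mathcal P_k$. ∎

## Appendix B. The Proof of Lemma 3.

**Step 1 (Attainment).** With $u:=1-\eta/(2r)$, we have $\psi=r(1-u^2)-\rho_n\le r-\rho_n$. The point $(\eta,r)=(2\bar\rho,\bar\rho)$ is feasible in (6) and has value $\Lambda$.

Every feasible point has $0\le\psi\le\eta$. Hence $\rho_n\le\eta\le4r$ and $L^2\rho_n(r-\rho_c)(r-\rho_n)\le r$, so the feasible set is compact. The maximum is attained and is at least $\Lambda>0$. In particular, every maximizer has $r>\rho_n$.

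**Step 2 (The bound $\Lambda_{\rm a}\le2\Lambda$).** At a maximizer, put $h:=\Lambda_{\rm a}$ and $S:=h+\rho_n=r(1-u^2)$, so $|u|<1$. If $r\le\bar\rho$, then $h\le\Lambda$.

Otherwise, $L^2(r-\rho_c)/r\ge1/(4\bar\rho^2)$, and the constraint gives
$$h\bar\rho^2\ge\frac{\eta^2}4(r-\rho_n)=\frac{S^2(h+ru^2)}{(1+u)^2}\ge\frac{S^2(h+Su^2)}{(1+u)^2}\ge\frac{hS^3}{S+h}.$$
The last step uses $(1+u)^2\le(h+Su^2)(1/h+1/S)$. It follows that
$$\bar\rho\ge S(1+h/S)^{-1/2}\ge S-h/2=\rho_n+h/2,$$
which proves (a).

**Step 3 (Strict feasibility).** Change variables to $\sigma:=1/\eta$. For $r>\rho_n$, define
$$F(\sigma,r):=\min_{\beta\in\mathbb R}\big\{(\sigma-\beta)-\rho_n(\sigma-\beta)^2+r\beta^2-(r-\rho_c)L^2\big\}.$$
This equals $\min_d\mathcal Q_{\rho_c,L,0}(1,d)$. It is concave, being a minimum of concave functions of $(\sigma,r)$. Evaluating the minimum gives
$$(r-\rho_n)F=r\sigma^2\psi-L^2(r-\rho_c)(r-\rho_n).$$
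Thus $F$ is smooth, and the constraint in (6) is $F\ge0$.

The constraint is strict when $\eta=2r$ and $\rho_n<r<\bar\rho$. By concavity, every neighborhood of a maximizer contains points with $F>0$. For $h<\Lambda_{\rm a}$, choose such a point with $\psi>h$.

The form $\mathcal Q_{\rho_c,L,0}$ is positive definite because its $d^2$ coefficient is $r-\rho_n>0$ and $F>0$. The form $\mathcal Q_{\rho_c,0,h}$ is positive definite because its $a^2$ coefficient is positive and $\min_a\mathcal Q_{\rho_c,0,h}(a,1)=\psi-h>0$. This proves (b).

**Step 4 (The certificate).** At a maximizer, let $\beta$ attain the minimum defining $F$, and put
$$h:=\Lambda_{\rm a},\qquad d:=\sigma-\beta=\frac{2r\sigma-1}{2(r-\rho_n)},\qquad a_1:=\eta-\frac{\eta^2}{2r},\qquad b_1:=-\frac\eta{2r}<0.$$
Differentiation gives
$$\partial_r\psi=b_1^2,\qquad \partial_\sigma\psi=-\eta a_1,\qquad \partial_rF=\beta^2-L^2,\qquad \partial_\sigma F=1-2\rho_nd.$$

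Since $F$ is concave and somewhere positive, $\nabla F\ne0$ wherever $F=0$. The Karush–Kuhn–Tucker conditions therefore give $\lambda\ge0$ with
$$\lambda F=0,\qquad b_1^2+\lambda\beta^2=\lambda L^2,\qquad \eta a_1=\lambda(1-2\rho_nd). \tag{17}$$
The second equation forces $\lambda>0$. The numbers $a_1$ and $d$ have the same sign, so the third forces $a_1>0$.

Set $\mathbf a:=(a_1,\sqrt\lambda)$ and $\mathbf b:=(b_1,\sqrt\lambda\beta)$. Then $\sigma\mathbf a-\mathbf b=(1,\sqrt\lambda d)$ and $\|\mathbf b\|^2=\lambda L^2$. The expression $\varphi$ in (3) satisfies
$$\varphi(\sigma)=(a_1+rb_1^2-\rho_n-h)+\lambda F=0,$$
$$\varphi'(\sigma)=a_1\big[a_1-2(\rho_n+h)\big]+\lambda(1-2\rho_nd)=0.$$
Here we used $a_1+rb_1^2=\rho_n+h$, $a_1-2(\rho_n+h)=-\eta$, and (17).

Since $\varphi$ is concave, $\varphi\le0$ everywhere. Dividing $\mathbf a$ and $\mathbf b$ by $\sqrt\lambda$ preserves this inequality and gives an $h$-certificate. ∎

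## Appendix C. The Proof of Lemma 4.

**Step 1 (Construction).** Put
$$m:=N+1,\qquad \beta:=\frac R{(1+\delta)\sqrt m},\qquad \tau:=\frac{2\delta\beta}m,\qquad \phi(t):=\min\{(t-\tau)_+,\,2\beta\}.$$
Define the nonexpansive map
$$f(y):=\big(2\beta-\phi(y_m),\ \phi(y_1),\dots,\phi(y_{m-1})\big)\in[0,2\beta]^m.$$
Let $U=[u_1,\dots,u_m]$ be a uniformly random orthonormal frame in $\mathbb R^D$. Let $\Pi$ be the projection onto the ball of radius $2R$ about the origin. Set
$$\mathcal Nq:=Uf(U^\top\Pi q),\qquad C:=\frac{I-\mathcal N}{2h}.$$

The map $\mathcal N$ is nonexpansive, so $C$ is $h$-co-coercive. The vector with entries $y_j^\star=(1+\delta)\beta-(j-1)\tau$ is fixed by $f$ and has norm at most $R$. Hence $C(Uy^\star)=0$.

**Step 2 (The residual).** Let $y:=U^\top\Pi q$, and suppose that $y_m\le\tau$. Put $\hat y_j:=\min\{y_j,2\beta+\tau\}$. Since $\mathcal N$ takes values in the ball and $f_j\le2\beta$,
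$$\|q-\mathcal Nq\|\ge\|\Pi q-\mathcal Nq\|\ge\|y-f(y)\|\ge\|\hat y-f(y)\|.$$
We have $\phi(y_j)\ge\hat y_j-\tau$ for all $j$, and $\phi(y_m)=0$. Therefore
$$\sum_j\big(f_j(y)-\hat y_j\big)\ge2\beta-m\tau=2(1-\delta)\beta.$$
By Cauchy–Schwarz,
$$\|Cq\|\ge\frac{(1-\delta)\beta}{h\sqrt m}=\frac{1-\delta}{1+\delta}\cdot\frac R{hm}.$$

**Step 3 (One direction per evaluation).** We may assume that the procedure makes exactly $N$ evaluations. Consider a modified run in which the $k$-th answer is computed with $\mathcal N$ replaced by
$$\mathcal N_kq:=2\beta u_1+\sum_{j<k}\phi(\langle u_j,\Pi q\rangle)u_{j+1}.$$
Denote its queries by $q^1,\dots,q^N$ and its output by $q^m$.

The point $q^k$ depends only on the random seed and $u_1,\dots,u_{k-1}$. Conditional on these, each $u_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension $D-k+1$. Chebyshev's inequality gives
$$\mathbb P\big(|\langle u_j,\Pi q^k\rangle|>\tau\big)\le\frac{4R^2}{\tau^2(D-m)}.$$

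Take $D\ge m+4m^2R^2/(\delta\tau^2)$. With probability at least $1-\delta$, none of these events occurs for $1\le k\le j\le m$. In that case $\mathcal Nq^k=\mathcal N_kq^k$ for every $k$, so the true and modified runs agree by induction. Step 2 then applies to the output. ∎
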